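# Revision Cost Design for Population Games: A Nash Turnpike Without Contractivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the design of revision costs for forward-looking agents in Population Games (PG). We use the model of Barreiro-Gomez and Park, in which optimal strategy revision solves an undiscounted, finite-horizon Mean Field Game (MFG) with state-dependent quadratic switching costs. They proved convergence to equilibrium for strongly contractive games with an interior equilibrium. We show that a suitable choice of costs removes the need for any structural assumption on the game. We give one explicit formula for the cost weights, in terms of the current payoffs and the Nash gap. In every game with normalized Lipschitz payoffs and unrestricted switching, every resulting MFG solution stays in the $\varepsilon$-Nash set except for a total time that is bounded independently of the game, the initial state, and the horizon $T$. The horizon enters the formula only through a regularization at Nash gaps of order $1/T$. When all equilibria are quasi-strict, as in almost every matrix game, a second formula with a sufficiently large gain serves all horizons at once. Examples show that neither cheap revision nor myopic revision has this property.

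## I. Introduction

Population games model large groups of agents that repeatedly choose among finitely many strategies, and they are a standard design tool in distributed control [2], [3]. A basic requirement is that the agents' strategy revision should bring the population to a Nash equilibrium. Myopic evolutionary dynamics (ED) meet this requirement in special classes, such as potential and contractive games [2], [4]. In general games they do not. Hofbauer and Sandholm [5] constructed a game whose unique equilibrium repels every payoff-improving dynamic, and broad impossibility theorems hold for uncoupled dynamics [6] and for deterministic memoryless dynamics [7].

Barreiro-Gomez and Park [1] proposed to replace myopic revision by optimal revision. Each agent maximizes its payoff over a horizon $[0,T]$, net of a quadratic penalty on its revision rates, and the outcome is a finite-state MFG in the sense of [8], [9]. The weights $q_{ij}(x)$ of the penalty may depend on the population state, and particular choices give forward-looking versions of the Smith, replicator, and projection dynamics. For strongly contractive games with an interior equilibrium, [1, Theorem 2] shows that the state at time $T/2$ tends to the equilibrium as $T\to\infty$.

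In the MFG literature, such long-horizon behavior is called the turnpike property. The global results known to us take the control cost as given and restrict the interaction, which is assumed to be monotone [9], mildly non-monotone [10], or small [11]. Local results hold near suitably stable stationary states [12]. Without such restrictions, solutions may oscillate over the entire horizon, even with two states [13]. Foresight has also been studied as a means of equilibrium selection [14], [15] and together with exploration costs [16].

The weights in [1] are, however, a design variable. This raises a question that does not arise when the cost is given: can the weights be chosen so that optimal revision leads to Nash equilibrium in every game? We show that they can, in the sense that only a bounded amount of time is spent away from equilibrium. The design makes a switch to a currently worse strategy cheap, and it makes a switch to a currently better strategy expensive near equilibrium. The proof argues backward from the deadline $T$. That deadlines and switching costs together can pin down behavior is known from two-player games [17], [18]. To our knowledge, the weights and estimates below are new.

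The contributions are as follows. $i)$ We give explicit weights under which all MFG solutions of all normalized Lipschitz games satisfy one bound on the time spent outside the $\varepsilon$-Nash set. The weights are regularized near the Nash set at a level set by the horizon, but the bound does not depend on the horizon. $ii)$ For games whose equilibria are all quasi-strict, we give weights that do not depend on the horizon, provided a gain exceeds a game-dependent threshold. $iii)$ We show by examples that making revision cheap is not sufficient, and that switches to currently worse strategies are necessary.

§II states the problem, §III presents the designs, §IV discusses the examples, and §V concludes. The two main theorems are proved in the Appendix.

## II. Preliminaries and Problem Statement

### A. Population Games

Let $\mathbb S=\{1,\dots,n\}$, $n\ge2$, be the strategy set, and let $\Delta=\{x\in\mathbb R^n_+ : \sum_i x_i=1\}$ be the set of population states. We write $d(x,y)=\frac12\|x-y\|_1$ and $[z]_+=\max(0,z)$. A population game is a payoff function $F:\Delta\to\mathbb R^n$.

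**Assumption 1.** For all $i\in\mathbb S$ and $x,y\in\Delta$, we have $0\le F_i(x)\le1$ and $|F_i(x)-F_i(y)|\le d(x,y)$. $\square$

Every Lipschitz game takes this form after a positive affine change of the payoff unit. In particular, the assumption holds for $F(x)=Px$ when the entries of $P$ lie in $[0,1]$.

Define the regret of strategy $i$, the *Nash gap*, and the immediate payoff loss of a switch from $i$ to $j$ by

$$
r_i(x)=\max_jF_j(x)-F_i(x),\qquad g(x)=\sum_i x_ir_i(x),\qquad L_{ij}(x)=[F_i(x)-F_j(x)]_+ .
$$

The set of Nash equilibria is $\mathbb{NE}(F)=\{g=0\}$, and we call $\{g\le\varepsilon\}$ the *$\varepsilon$-Nash set*. Under Assumption 1, $\max_jF_j$ is $1$-Lipschitz and $x^\top F(x)$ is $2$-Lipschitz with respect to $d$. Hence $g$ is $3$-Lipschitz.

**Definition 1.** A Nash equilibrium $x$ is *quasi-strict* if $x_i+r_i(x)>0$ for every $i$, that is, if every best response to $x$ is in use. $\square$

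Interior equilibria and strict equilibria are quasi-strict.

### B. Optimal Strategy Revision and Problem Formulation

An agent whose strategy at time $t$ is $s(t)$ chooses its switching rates $\rho_{ij}(t)\ge0$. Taking the population trajectory $x(\cdot)$ as given, it maximizes

$$
\mathbb E\Big[\int_0^T\Big(F_{s(t)}(x(t))-\sum_{j\ne s(t)}\frac{q_{s(t),j}(x(t))}{2}\rho_{s(t),j}^2(t)\Big)\mathrm dt+F_{s(T)}(x(T))\Big].
$$

As in [1], the value $q_{ij}=\infty$ is allowed and forces $\rho_{ij}=0$. By [1, Theorem 1], the optimal rates are $\rho_{ij}=[v_j-v_i]_+/q_{ij}(x)$, where the value vector $v$ and the population state satisfy

$$
\dot v_i=-F_i(x)-\frac12\sum_{j\neq i}\frac{[v_j-v_i]_+^2}{q_{ij}(x)},\qquad v(T)=F(x(T)), \tag{1a}
$$

$$
\dot x_i=\sum_{j\neq i} x_j\frac{[v_i-v_j]_+}{q_{ji}(x)}-x_i\sum_{j\neq i}\frac{[v_j-v_i]_+}{q_{ij}(x)},\qquad x(0)=x_0 . \tag{1b}
$$

A *solution* is a continuously differentiable pair $(x,v):[0,T]\to\Delta\times\mathbb R^n$ satisfying (1). The usual fixed-point argument [9] gives existence.

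**Proposition 1.** Suppose Assumption 1 holds and every $1/q_{ij}$ is finite, nonnegative, and continuous on $\Delta$. Then a solution exists for every $T>0$ and $x_0\in\Delta$. $\square$

*Proof.* Fix a continuous curve $x:[0,T]\to\Delta$ and solve (1a) backward. We have $\dot v_i\le0$ for every $i$, and $\dot v_k=-F_k\ge-1$ whenever $v_k$ is maximal. Hence $0\le v_i\le T+1$, so $v$ exists on $[0,T]$ and the rates $\rho_{ij}$ are bounded independently of the curve. The linear forward equation with these rates defines a new curve in $\Delta$ that starts at $x_0$ and has a uniformly bounded Lipschitz constant. This map of curves is continuous in the supremum norm, and Schauder's theorem gives a fixed point. $\blacksquare$

Solutions need not be unique [13], so a design has to control all of them.

**Main Problem:** Find weights $q_{ij}$ such that, for every $\varepsilon>0$, the total time for which $g(x(t))>\varepsilon$ is bounded uniformly over horizons, initial states, and solutions of (1).

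The target has to be the whole Nash set. Whatever the weights, $x(t)\equiv x^*$ is part of a solution for each $x^*\in\mathbb{NE}(F)$, because the strategies used at $x^*$ then have maximal value at all times.

## III. Revision Cost Design

### A. A Design for All Lipschitz Games

For $\sigma>0$, let $\gamma$ be either of the regularized Nash gaps

$$
\gamma(x)=\max\{g(x),\sigma\}\qquad\text{or}\qquad \gamma(x)=\frac{\sigma}{\ln n}\ln\sum_j n^{F_j(x)/\sigma}-x^\top F(x). \tag{2}
$$

Both are positive and $3$-Lipschitz, and both satisfy $g\le\gamma\le g+\sigma$. No other property of $\gamma$ is used. The following theorem is our main result, and its proof is given in Appendix B.

**Theorem 1.** Let $F$ satisfy Assumption 1. Let $T>0$, $\lambda\ge1$, and $0<\sigma\le\frac1{\lambda(T+1)}$. For $i\ne j$, define

$$
\frac1{q_{ij}(x)}=\lambda^2\left(\chi(x)+\frac{L_{ij}(x)^5}{\chi(x)^4}\right),\qquad \chi(x)=\Big(\frac{\gamma(x)}{200\,n}\Big)^7 . \tag{3}
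$$

Then (1) has a solution for every $x_0\in\Delta$, and every solution satisfies

$$
\int_0^T g(x(t))^7\,\mathrm dt\le\frac{4\,(200\,n)^7}{\lambda}. \tag{4}
$$

$\square$

Markov's and Jensen's inequalities give the following consequence.

**Corollary 1.** Under the hypotheses of Theorem 1, every solution spends a total time of at most $4\lambda^{-1}(200n/\varepsilon)^7$ outside the $\varepsilon$-Nash set. Moreover,

$$
\frac1T\int_0^Tg(x(t))\,\mathrm dt\le200\,n\Big(\frac4{\lambda T}\Big)^{1/7}. \qquad\square
$$

The weights (3) use the game only through the current payoffs and the scalar $\gamma(x)$. With the first choice in (2), they do not depend on $\sigma$ or $T$ at any state with $g(x)\ge\sigma$. With the second choice, they are positive and continuously differentiable whenever $F$ is continuously differentiable, as required in [1]. We have not optimized the constants or the exponents.

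**Remark 1.** The mechanism can be described through

$$
U(t)=\sum_ix_i(t)\big(\max_jv_j(t)-v_i(t)\big),
$$

the average gain available from a free switch.

$i)$ Forward in time, $U$ can grow only if some agents currently earn more than a strategy of highest value does. For these agents the desirable switch is a payoff loss, which (3) makes cheap, so they leave before $U$ builds up. Meanwhile, the baseline term $\chi$ drains $U$. Thus $U$ is small once $\int\chi\,\mathrm dt$ exceeds a constant.

$ii)$ Near the deadline, $v$ ranks the strategies almost as $F$ does, so the cheap switches are almost unused. The remaining switches are so slow that the state barely moves. Going backward from $T$, the gain $U$ therefore grows until it is large or the horizon is exhausted.

These two facts are compatible only if $\int_0^T\chi\,\mathrm dt$ is bounded, which gives (4). $\square$

**Remark 2.** Theorem 1, with the first choice in (2), also holds for several populations, and hence for all finite normal-form games after normalization. Partition $\mathbb S$ into populations with fixed masses summing to one, and allow switches only within a population. In the definitions of $r_i$ and $U$, and in Appendices A and B, take maxima and sums over destinations within the population of $i$. In the last step of Lemma 2, replace each maximum by the mass-weighted sum of the populations' maxima. The proofs are otherwise unchanged. $\square$

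### B. A Horizon-Independent Design

The regularization in (2) is needed because (3) is singular on the Nash set when $\gamma=g$. For games with quasi-strict equilibria, a nonsingular formula suffices. The proof is given in Appendix C.

**Theorem 2.** Let $F$ satisfy Assumption 1, and suppose that all its Nash equilibria are quasi-strict. There is a constant $\lambda_0\ge1$, depending only on $F$, with the following property. Let $\lambda\ge\lambda_0$ and, for $i\ne j$, define

$$
\frac1{q_{ij}(x)}=\lambda^2\big(g(x)^4+x_iL_{ij}(x)\big). \tag{5}
$$

Then, for every $T>0$ and $x_0\in\Delta$, system (1) has a solution, and every solution satisfies

$$
\int_0^Tg(x(t))^4\,\mathrm dt\le\frac4\lambda . \qquad\square
$$

The weights (5) can be infinite only at Nash equilibria.

**Remark 3.** The hypothesis of Theorem 2 holds for almost every matrix game $F(x)=Px$. Suppose an equilibrium $x$ has support $I$ and an unused best response $j\notin I$. Then the square matrix $(P_{il}-P_{jl})_{i,l\in I}$ annihilates $(x_l)_{l\in I}$. Hence $P$ lies in the zero set of one of finitely many nonzero polynomials. $\square$

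When all equilibria are interior, the revision penalties are also negligible per unit time.

**Corollary 2.** In Theorem 2, suppose that all Nash equilibria are interior. Then there is a constant $C$, depending only on $F$, such that for every solution and every $i$,

$$
\int_0^T\max_jF_j(x(t))\,\mathrm dt+\max_jF_j(x(T))-v_i(0)\le1+C\,T^{3/4}.
$$

In particular, the expected total revision penalty of each agent is at most $1+CT^{3/4}$. $\square$

*Proof.* Near $\mathbb{NE}(F)$, every $x_i$ is bounded away from zero, and elsewhere $g$ is. Hence $r_i\le C'g$ on $\Delta$ for some constant $C'$. By (1a), $v_i(0)\ge\int_0^TF_i\,\mathrm dt+F_i(x(T))$. The left-hand side is therefore at most $1+C'\int_0^Tg\,\mathrm dt$, and Hölder's inequality gives the bound. The last claim holds because $v_i(0)$ is the agent's expected payoff minus its expected penalty. $\blacksquare$

## IV. Illustrative Examples

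The two games below satisfy the hypotheses of both theorems. They show that two simpler designs fail.

*Coordination game.* Let $n=2$ and $F(x)=(x_1,x_2)$, and take the Smith weights $q_{ij}=\lambda^{-2}$. Set $\xi=x_1$ and $w=\lambda(v_1-v_2)$, and measure time in units of $1/\lambda$. Then (1) becomes

$$
\dot\xi=(1-\xi)[w]_+-\xi[-w]_+,\qquad \dot w=\tfrac12w|w|-(2\xi-1),
$$

with terminal condition $w=\lambda(2\xi-1)$. As observed in [13], this system has the conserved quantity

$$
(\xi-\tfrac12)^2+\tfrac12(1-\xi)[w]_+^2+\tfrac12\xi[-w]_+^2 .
$$

Its level set of value $1/16$ is a periodic orbit around $(\frac12,0)$, along which $\xi$ sweeps $[\frac14,\frac34]$. This orbit meets the terminal line for every $\lambda$. Hence, for every $T$, some initial state has a solution that remains on the orbit. As $T\to\infty$, the average Nash gap of these solutions tends to a positive constant that does not depend on $\lambda$. Lowering all revision costs only speeds up the oscillation. Under (3), or under (5) with $\lambda\ge\lambda_0$, no such solutions exist.

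*Hypnodisk game* [5]. Let $n=3$, $x^*=\frac13\mathbf 1$, and $z=x-x^*$. Let $R_\alpha$ be the rotation by the angle $\alpha$ in the plane $\mathbf 1^\perp$. Take a smooth function $\vartheta$ that equals $0$ on $[0,0.1]$ and $\pi$ on $[0.2,\infty)$, and define

$$
F(x)=\tfrac12\mathbf 1+c\,R_{\vartheta(\|z\|_2)}\,z ,
$$

where $c>0$ is small enough for Assumption 1 to hold. At an interior state other than $x^*$, the payoffs are not all equal. On the boundary, unused strategies earn strictly more than used ones. Thus $x^*$ is the unique equilibrium.

In the disk $\|z\|_2\le0.1$, we have $F^\top\dot x=\frac c2\frac{\mathrm d}{\mathrm dt}\|z\|_2^2$. Therefore no trajectory with $F^\top\dot x\ge0$ can enter the open disk from outside. This covers the myopic protocol $\rho_{ij}=[F_j-F_i]_+/q_{ij}$ with any weights. It also covers optimal revision with any weights that forbid switches to currently worse strategies.

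In contrast, under (3), or under (5) with $\lambda\ge\lambda_0$, every solution from every initial state spends all but a bounded time in any given neighborhood of $x^*$.

## V. Conclusions

We have shown that revision costs alone, with the game left unchanged, can keep forward-looking agents near Nash equilibrium for all but a bounded time. One formula does this in every normalized Lipschitz game, given an upper bound on the horizon. A second formula, with a large enough gain, does it for all horizons when the equilibria are quasi-strict. These results do not conflict with [6], [7], because (1) is a two-point boundary value problem and not a causal dynamic. They also give no efficient method for solving (1).

Our bounds control the total time away from equilibrium and, unlike [1, Theorem 2], not the state at a prescribed time. The proofs use the terminal condition, the absence of discounting, and the possibility of switching directly between any two strategies of a population. We have not obtained a horizon-independent design for games with an equilibrium that is not quasi-strict, nor a sublinear bound on the revision penalties when equilibria lie on the boundary. These two questions, and the extension to sparse migration graphs, remain open.

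## References

[1] J. Barreiro-Gomez and S. Park, "Optimal strategy revision in population games: A mean field game theory perspective," arXiv:2501.01389, 2025.

[2] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

[3] N. Quijano, C. Ocampo-Martinez, J. Barreiro-Gomez, G. Obando, A. Pantoja, and E. Mojica-Nava, "The role of population games and evolutionary dynamics in distributed control systems," *IEEE Control Systems Magazine*, 37(1):70–97, 2017.

[4] J. Hofbauer and W. H. Sandholm, "Stable games and their dynamics," *Journal of Economic Theory*, 144(4):1665–1693, 2009.

[5] J. Hofbauer and W. H. Sandholm, "Survival of dominated strategies under evolutionary dynamics," *Theoretical Economics*, 6(3):341–377, 2011.

[6] S. Hart and A. Mas-Colell, "Uncoupled dynamics do not lead to Nash equilibrium," *American Economic Review*, 93(5):1830–1836, 2003.

[7] J. Milionis, C. Papadimitriou, G. Piliouras, and K. Spendlove, "Nash, Conley, and computation: Impossibility and incompleteness in game dynamics," arXiv:2203.14129, 2022.

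[8] J.-M. Lasry and P.-L. Lions, "Mean field games," *Japanese Journal of Mathematics*, 2(1):229–260, 2007.

[9] D. A. Gomes, J. Mohr, and R. R. Souza, "Continuous time finite state mean field games," *Applied Mathematics & Optimization*, 68(1):99–143, 2013.

[10] M. Cirant and A. Porretta, "Long time behaviour and turnpike solutions in mildly non-monotone mean field games," arXiv:2101.09965, 2021.

[11] A. Cecchin, G. Conforti, A. Durmus, and K. Eichinger, "The exponential turnpike phenomenon for mean field game systems: Weakly monotone drifts and small interactions," arXiv:2409.09193, 2024.

[12] M. Cirant and N. De Bernardi, "The local turnpike property in mean field control and games with quadratic Hamiltonian," arXiv:2511.18923, 2025.

[13] B. Hajek and M. Livesay, "On non-unique solutions in mean field games," arXiv:1903.05788, 2019.

[14] A. Matsui and K. Matsuyama, "An approach to equilibrium selection," *Journal of Economic Theory*, 65(2):415–434, 1995.

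[15] J. Hofbauer and G. Sorger, "Perfect foresight and equilibrium selection in symmetric potential games," *Journal of Economic Theory*, 85(1):1–23, 1999.

[16] H. Yoshioka, "Forward-looking evolutionary game dynamics subject to exploration cost," arXiv:2604.20029, 2026.

[17] B. L. Lipman and R. Wang, "Switching costs in frequently repeated games," *Journal of Economic Theory*, 93(2):149–190, 2000.

[18] G. Caruana and L. Einav, "A theory of endogenous commitment," *Review of Economic Studies*, 75(1):99–116, 2008.

## Appendix

### A. Rescaling and Auxiliary Lemmas

Both designs have the form

$$
1/q_{ij}=\lambda^2m_{ij},\qquad m_{ij}=\chi+b_{ij},
$$

where $\chi$ and $b_{ij}$ are continuous and nonnegative, and $b_{ij}(x)=0$ whenever $F_i(x)\le F_j(x)$. Replace $(x(t),v(t))$ by $(x(t/\lambda),\lambda v(t/\lambda))$. The new pair, still denoted by $(x,v)$, satisfies the differential equations in (1) on $[0,\bar T]$, where $\bar T=\lambda T$, with $m_{ij}$ in place of $1/q_{ij}$. Its terminal condition is $v(\bar T)=\lambda F(y)$, where $y=x(\bar T)$. We work with this pair throughout the Appendix.

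Existence follows from Proposition 1. For both theorems, it remains to prove that

$$
\int_0^{\bar T}\chi(x(t))\,\mathrm dt\le4 . \tag{6}
$$

Set $u_i=\max_jv_j-v_i\ge0$, so that $U=\sum_ix_iu_i$. Mass moves from $i$ to $j$ at rate $x_im_{ij}[u_i-u_j]_+$, and hence

$$
\tfrac12\|\dot x\|_1\le\sum_{i,j}x_im_{ij}[u_i-u_j]_+ . \tag{7}
$$

We repeatedly use the fact that two Lipschitz functions have equal derivatives at almost every point where they agree. Let $k=k(t)$ be any index with $u_k(t)=0$. For almost every $t$, the derivative of $\max_jv_j$ is $\dot v_k=-F_k$, so

$$
\dot u_i=F_i-F_k+\tfrac12\sum_jm_{ij}[u_i-u_j]_+^2 . \tag{8}
$$

Let $\psi(u)=u^{3/2}$, or let $\psi(u)=[u-a]_+$ with the convention $\psi'(a)=0$. Combining (8) with the forward equation gives, almost everywhere,

$$
\frac{\mathrm d}{\mathrm dt}\sum_ix_i\psi(u_i)=\sum_ix_i\Big(\psi'(u_i)(F_i-F_k)+\sum_jm_{ij}J_{ij}\Big), \tag{9}
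$$

where

$$
J_{ij}=[u_i-u_j]_+\Big(\psi(u_j)-\psi(u_i)+\tfrac12\psi'(u_i)(u_i-u_j)\Big).
$$

**Lemma 1.** Let $c,Y_0>0$, and let $Y$ be a continuous function on $[t',t'']$ such that $\max\{Y,Y_0\}$ is Lipschitz. Suppose that $\dot Y\le-c\chi Y^2$ at almost every time at which $Y>Y_0$. If $Y(t'')>Y_0$, then $\int_{t'}^{t''}\chi\,\mathrm dt\le1/(cY_0)$. $\square$

*Proof.* The function $\max\{Y,Y_0\}$ is nonincreasing, so $Y>Y_0$ on the whole interval. Integrating $\frac{\mathrm d}{\mathrm dt}(1/Y)\ge c\chi$ gives the claim. $\blacksquare$

The next lemma describes a solution near the deadline.

**Lemma 2.** Let $\ell_*>0$ and $0<D<2/5$. Suppose that every $z\in\Delta$ with $d(z,y)\le D$ satisfies

$i)$ $n\,\chi(z)\,(g(z)+5D)\,\ell_*^2\le D$, and

$ii)$ $5n\,b_{ij}(z)\,\ell_*^2\le1$ whenever $L_{ij}(z)\le5D$.

Then there is $t_1\in[0,\bar T]$ such that $\bar T-t_1\le\ell_*$ and $d(x(t),y)\le D$ on $[t_1,\bar T]$. Moreover, either $t_1=0$, or

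$$
\ell_*<\bar T+\lambda\qquad\text{and}\qquad U(t_1)\ge\ell_*\,(g(y)-3D). \qquad\square
$$

*Proof.* If $\ell_*\le\lambda$, take $t_1=\bar T$ and note that $U(\bar T)=\lambda g(y)$. Assume now that $\ell_*>\lambda$. Set

$$
t_1=[\bar T+\lambda-\ell_*]_+,\qquad \ell(t)=\lambda+\bar T-t,\qquad f=F(y).
$$

Then $\ell\le\ell_*$ on $[t_1,\bar T]$. Write the backward equation as

$$
-\dot v_i=F_i+\frac\chi2\sum_l[v_l-v_i]_+^2+K_i,\qquad K_i=\frac12\sum_jb_{ij}[v_j-v_i]_+^2 .
$$

At time $\bar T$, we have $K_i=0$, because $b_{ij}(y)>0$ implies $f_i>f_j$. Let $[\tau,\bar T]$ be the largest subinterval of $[t_1,\bar T]$ on which $d(x(t),y)\le D$ and $\max_iK_i\le D$.

On this interval, suppose that $v_j\ge v_i$. Then $\sum_l[v_l-v_j]_+^2\le\sum_l[v_l-v_i]_+^2$, and hence

$$
-\frac{\mathrm d}{\mathrm dt}(v_j-v_i)\le F_j-F_i+K_j\le f_j-f_i+3D .
$$

Integrating backward from $v(\bar T)=\lambda f$ gives, for all $i,j$,

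$$
[v_j-v_i]_+\le\ell\,[f_j-f_i+3D]_+\le\ell\,[F_j(x)-F_i(x)+5D]_+ . \tag{10}
$$

This has two consequences. First, $[v_j-v_i]_+\le\ell\,(r_i+5D)$. Second, if $b_{ij}[v_j-v_i]_+>0$, then $0<F_i-F_j<5D$ and $v_j-v_i\le5D\ell$, and so $b_{ij}\le1/(5n\ell_*^2)$ by $ii)$. Using (7) and $i)$, we obtain

$$
\tfrac12\|\dot x\|_1\le n\chi\,(g+5D)\,\ell+\frac{D\ell}{\ell_*^2}\le\frac{2D\ell}{\ell_*^2},\qquad K_i\le\frac52D^2<D .
$$

Since $\int_\tau^{\bar T}\ell\,\mathrm dt<\ell_*^2/2$, it follows that $d(x(\tau),y)<D$. Both inequalities defining $\tau$ are thus strict at $\tau$, which forces $\tau=t_1$.

It remains to bound $U(t_1)$. On $[t_1,\bar T]$, we have $-\dot v_i\ge F_i\ge f_i-D$ and

$$
-\frac{\mathrm d}{\mathrm dt}\,x^\top v=x^\top F-\frac12\sum_{i,j}x_im_{ij}[v_j-v_i]_+^2\le y^\top f+2D .
$$

Therefore $\max_jv_j\ge\ell\,(\max_jf_j-D)$ and $x^\top v\le\ell\,(y^\top f+2D)$. Subtracting gives $U\ge\ell\,(g(y)-3D)$. If $t_1>0$, then $\ell(t_1)=\ell_*<\bar T+\lambda$, which completes the proof. $\blacksquare$

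### B. Proof of Theorem 1

Here $\chi=(\gamma/200n)^7$ and $b_{ij}=L_{ij}^5/\chi^4$.

*Step 1: If $U(t_1)>3$, then $\int_0^{t_1}\chi\,\mathrm dt\le3$.*

Let $E=\sum_ix_iu_i^{3/2}$ and $Y=E^{2/3}$. Jensen's inequality gives $Y\ge U$ and $\sum_ix_iu_i^{5/2}\ge Y^{5/2}$.

Apply (9) with $\psi(u)=u^{3/2}$. If $u_j<u_i$, then $u_j^{3/2}\le u_i^{1/2}u_j$, so

$$
J_{ij}\le-\tfrac14u_i^{1/2}[u_i-u_j]_+^2\le0 .
$$

We keep only the terms with $j=k$ and set $w_i=u_i^{1/2}L_{ik}/\chi\geq 0$. This gives

$$
\dot E\le\sum_ix_i\Big(\tfrac32u_i^{1/2}L_{ik}-\tfrac14m_{ik}u_i^{5/2}\Big)=\chi\sum_ix_i\Big(\tfrac32w_i-\tfrac14w_i^5-\tfrac14u_i^{5/2}\Big).
$$

The maximum of $\frac32w-\frac14w^5$ over $w\ge0$ is $(6/5)^{5/4}<1.26$. Hence

$$
\dot E\le\chi\big(1.26-\tfrac14Y^{5/2}\big).
$$

When $Y>3$, we have $1.26<Y^{5/2}/12$, and so $\dot E\le-\frac16\chi Y^{5/2}$. Since $\dot E=\frac32Y^{1/2}\dot Y$, this means $\dot Y\le-\frac19\chi Y^2$. Lemma 1 with $c=1/9$ and $Y_0=3$ proves the claim.

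*Step 2: The terminal interval.*

Write $\bar\gamma=\gamma(y)$ and $\bar\chi=\chi(y)$. Note that $0<\bar\gamma\le1+\sigma\le2$. Choose

$$
\ell_*=\frac5{\bar\gamma},\qquad D=\frac{60\,n\bar\chi}{\bar\gamma}.
$$

Then $D\le\bar\gamma/100$. If $d(z,y)\le D$, then $0.97\bar\gamma\le\gamma(z)\le1.03\bar\gamma$. Consequently, $\bar\chi/2\le\chi(z)\le2\bar\chi$ and $g(z)+5D\le1.08\bar\gamma$.

Condition $i)$ of Lemma 2 holds because

$$
n\chi(z)(g(z)+5D)\ell_*^2\le\frac{54\,n\bar\chi}{\bar\gamma}\le D .
$$

Condition $ii)$ holds because, when $L_{ij}(z)\le5D$,

$$
5n\,b_{ij}(z)\,\ell_*^2\le5n\cdot\frac{16\,(5D)^5}{\bar\chi^4}\cdot\frac{25}{\bar\gamma^2}=\frac{2000\cdot300^5\,n^6\,\bar\chi}{\bar\gamma^7}=\frac{2000\cdot300^5}{200^7\,n}<1 .
$$

Let $t_1$ be the time given by Lemma 2. Then

$$
\int_{t_1}^{\bar T}\chi\,\mathrm dt\le2\bar\chi\ell_*=\frac{10\,\bar\gamma^6}{(200n)^7}\le1 .
$$

*Step 3: Conclusion.*

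If $t_1=0$, then (6) is proved. Otherwise, the choice of $\sigma$ and Lemma 2 give

$$
\sigma\le\frac1{\bar T+\lambda}<\frac1{\ell_*}=\frac{\bar\gamma}5 .
$$

Hence $g(y)\ge\bar\gamma-\sigma\ge0.8\bar\gamma$, and $U(t_1)\ge5\,(0.8-0.03)>3$. Step 1 now yields (6). Since $g\le\gamma$, returning to the original time variable gives (4). $\blacksquare$

### C. Proof of Theorem 2

Here $\chi=g^4$ and $b_{ij}=x_iL_{ij}$, so $m_{ij}\le\chi+L_{ij}\le2$. All constants below depend only on $F$.

The continuous function $\min_i\max\{x_i,r_i(x)\}$ is positive on the compact set $\mathbb{NE}(F)$. We can therefore choose $\delta\in(0,1)$ and $g_0\in(0,\delta^2/4]$ such that, at every state in $\mathcal N=\{g\le g_0\}$, each strategy is either *heavy* ($x_i\ge\delta$) or *poor* ($r_i\ge\delta$).

On $\mathcal N$, a heavy strategy has $r_i\le g/\delta\le\delta/4$, and the poor strategies have total mass at most $g/\delta\le\delta/4$. It follows that the two types are mutually exclusive and locally constant on $\mathcal N$, and that a heavy strategy exists. Moreover, every heavy strategy earns at least $3\delta/4$ more than every poor one.

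*Step 1: There is a constant $a\ge1$ such that, whenever $\int_0^t\chi>1$, every strategy with $x_i(t)\ge\delta$ has $u_i(t)\le a$.*

Let $\kappa=4/(\delta g_0^4)$ and $x_A=\sum_{l\in A}x_l$. Define the Lipschitz function

$$
W=\max_{\emptyset\ne A\subseteq\mathbb S}\ \Big(\min_{l\in A}u_l\Big)\,[x_A-\delta/2]_+^\kappa .
$$

Consider a time at which $W>2$. The maximum is attained by a set of the form $A=\{l:u_l\ge u_i\}$, with $x_A>\delta/2$ and $u_i\ge W>2$. At almost every such time, $\dot W$ equals the derivative of $u_i(x_A-\delta/2)^\kappa$ with $i$ and $A$ held fixed.

We claim that, for every $j$,

$$
\sum_{l\in A}x_lm_{lj}\ge\frac{\chi+L_{ij}}\kappa . \tag{11}
$$

Outside $\mathcal N$, the left-hand side is at least $\delta g_0^4/2=2/\kappa$, which suffices. Inside $\mathcal N$, the set $A$ contains a heavy strategy because $x_A>\delta/2$. We can choose a heavy $l\in A$ with $F_l\ge F_i$, taking $l=i$ if $i$ is heavy. Then $x_lm_{lj}\ge\delta^2(\chi+L_{ij})$, and $\delta^2\ge1/\kappa$. This proves (11).

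Set $R=\sum_j(\chi+L_{ij})[u_i-u_j]_+$. No mass enters $A$, so (11) gives $\dot x_A\le-R/\kappa$. By (8), $\dot u_i\le L_{ik}+\frac12u_iR$. Using $R\ge(\chi+L_{ik})u_i$ and $u_i>2$, we get

$$
\frac{\dot W}W\le\frac{L_{ik}}{u_i}+\frac R2-R\le\frac{L_{ik}}{u_i}-\frac12(\chi+L_{ik})u_i\le-\frac12\chi W .
$$

By Lemma 1, $W(t)\le2$ whenever $\int_0^t\chi>1$. Taking $A=\{i\}$ in the definition of $W$ proves the claim with $a=2(2/\delta)^\kappa$.

*Step 2: There is a constant $B\ge1$ such that $U(t_1)>B$ implies $\int_0^{t_1}\chi\,\mathrm dt\le3$.*

We may assume that $\int_0^{t'}\chi=2$ for some $t'<t_1$. We work on $[t',t_1]$, where Step 1 applies.

Let $\Psi=\sum_ix_i[u_i-a]_+$, so that $\Psi\ge U-a$, and apply (9) with $\psi(u)=[u-a]_+$. Indices with $u_i\le a$ contribute nothing. For $u_i>a$, we have $J_{ij}\le0$ if $u_j\ge a$, and otherwise

$$
J_{ij}\le u_i[a-u_i/2]_+\le a^2/2 .
$$

In addition, $J_{ik}=u_i(a-u_i/2)\le a^2-u_i^2/4$. Therefore

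$$
\dot\Psi\le Q+\chi\big(na^2-\tfrac14\Psi^2\big),\qquad Q=\sum_{i:\,u_i>a}x_i\big(F_i-F_k+na^2x_i\big), \tag{12}
$$

and $Q\le1+na^2$ at all times.

Let $g_1=\min\{g_0,\delta^2/(4na^2)\}$, and consider the times at which $g<g_1$. Let $h$ be the minimum of $u_l$ over the heavy strategies $l$. It is locally Lipschitz on this set of times, and $0\le h\le a$ by Step 1. Also by Step 1, every strategy with $u_i>a$ is poor, so these strategies have total mass at most $\delta/(4na^2)$. There are two cases:

- If $k$ is heavy, then $Q\le0$. Moreover, $h=u_k=0$ and $\dot h=0$ almost everywhere.
- If $k$ is poor, then $Q\le\delta/2$, while (8) gives $\dot h\ge3\delta/4$ almost everywhere.

Thus $\dot h\ge\max\{Q,0\}$ at almost every time at which $g<g_1$.

Define $\zeta=\min\{1,[2-2g/g_1]_+\}$ and $\Phi=\Psi-\zeta h$, with $\zeta h=0$ where $\zeta=0$. The function $\Phi$ is Lipschitz, and $U-2a\le\Phi\le\Psi$.

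Where $g\le g_1/2$, we have $\zeta=1$, and (12) gives $\dot\Phi\le\chi(na^2-\frac14\Psi^2)$ almost everywhere. Where $g>g_1/2$, we have $\chi\ge(g_1/2)^4$ and

$$
\dot\Phi\le1+na^2+a|\dot\zeta|+\chi\big(na^2-\tfrac14\Psi^2\big).
$$

Since $g$ is $3$-Lipschitz, (7) gives $|\dot\zeta|\le(6/g_1)\cdot2nU\le12n(\Psi+a)/g_1$. Hence there is a constant $C$ such that, almost everywhere on $[t',t_1]$,

$$
\dot\Phi\le\chi\big(C(1+\Psi)-\tfrac14\Psi^2\big).
$$

Choose $Y_0\ge8$ such that $C(1+s)\le s^2/8$ for all $s\ge Y_0$. Then $\dot\Phi\le-\frac18\chi\Phi^2$ almost everywhere on $\{\Phi>Y_0\}$. Set $B=Y_0+2a$. If $U(t_1)>B$, then $\Phi(t_1)>Y_0$, and Lemma 1 gives $\int_{t'}^{t_1}\chi\le1$. This proves the claim.

*Step 3: Conclusion.*

Set $g_2=1/(1600\,n^2B^4)$ and $\lambda_0=2B/g_2$. Let $\lambda\ge\lambda_0$, and write $\bar g=g(y)$. We distinguish three cases.

If $\bar g\ge g_2$, then $U(\bar T)=\lambda\bar g>B$. Step 2 with $t_1=\bar T$ gives (6).

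If $\bar g=0$, then $x\equiv y$ and $v(t)=(\lambda+\bar T-t)F(y)$ solve the differential equations with the same terminal data. The right-hand sides are locally Lipschitz, so this is the given solution. Hence $\chi(x(t))\equiv0$.

If $0<\bar g<g_2$, choose

$$
\ell_*=\frac{2B}{\bar g},\qquad D=\frac{\bar g^2}{100\,nB^2}\le\frac{\bar g}{100}.
$$

For $d(z,y)\le D$, we have $\chi(z)\le2\bar g^4$ and $g(z)+5D\le2\bar g$. Condition $i)$ of Lemma 2 holds because $16nB^2\bar g^3\le D$. Condition $ii)$ holds because $b_{ij}\le L_{ij}$ and $25nD\ell_*^2=1$. The time $t_1$ given by the lemma satisfies

$$
\int_{t_1}^{\bar T}\chi\,\mathrm dt\le2\bar g^4\ell_*=4B\bar g^3\le1 .
$$

Either $t_1=0$, or $U(t_1)\ge0.97\cdot2B>B$ and Step 2 applies. In both cases, (6) follows.

Returning to the original time variable gives $\int_0^Tg(x(t))^4\,\mathrm dt\le4/\lambda$. $\blacksquare$
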